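# A Superpolynomial Lower Bound for Safely Learning Near-Optimal Memoryless Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a system of hard and soft tasks with unknown distributions must be run, without missing a hard deadline, before one can commit to a near-optimal memoryless scheduler. Let $N$ bound the number of tasks, the inter-arrival times and the inverse of the smallest probability. For infinitely many $N$, we construct systems on which every safe learner needs a constant fraction of the hyperperiod, which is at least $2^{N^{c/\log\log N}}$, to come within $N^{-2}$ of the optimal mean cost. These systems are periodic, synchronous and good for sampling in the sense of Busatto-Gaston et al. In a variant with stochastic hard tasks, a scheduler learnt any earlier completes, with high probability, only an arbitrarily small fraction of the soft jobs that an optimal one completes. With release offsets the bound becomes $2^{N^c}$. Conversely, one hyperperiod times a polynomial suffices for every synchronous system with known supports.

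## 1 Introduction

This paper determines, up to polynomial factors, the worst-case time needed to safely learn a near-optimal memoryless scheduler, as a function of the hyperperiod. We prove that this time is not polynomial in the size of the system, even when all numbers are written in unary.

The setting is that of Geeraerts, Guha and Raskin [5]. Preemptible tasks share one processor and release jobs with random computation and inter-arrival times. Jobs of hard tasks must meet their deadlines. Jobs of soft tasks incur a cost when they do not, and the goal is to minimise the mean cost per tick.

Busatto-Gaston, Chakraborty, Guha, Pérez and Raskin [3] consider the case where the probabilities are unknown. They run the system safely, learn a model, and then adopt a memoryless scheduler that is optimal for the model. They show that a model can be learnt if the system is *good for sampling*. They obtain a polynomial bound on the learning time only under a stronger condition.

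There is a natural reason to hope that a good scheduler can always be learnt quickly, even when a model cannot. If a soft job can rarely be run, then its distribution is hard to learn, but it also has little effect on the mean cost. A lower bound for schedulers therefore needs opportunities to run a soft job that are *frequent* in the long run, yet *absent* for a very long initial period. We show that independent periodic tasks with small periods can behave in this way.

**Contributions.** Let $N$ be the unary size of a system and $\Pi$ its hyperperiod (Sect. 2).

First, we construct systems with $\Pi\ge 2^{N^{c/\log\log N}}$ on which no safe learner finds an $N^{-2}$-optimal memoryless scheduler within $\Pi/14$ ticks with probability above $1/2$ (Thm. 1). The same holds for estimating the optimal mean cost. The systems are good for sampling, their hard tasks are deterministic, and all their probabilities are at least $1/4$. Hence no algorithm makes Theorem 2 of [3] efficient, even if only a scheduler is wanted.

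Then, we make the gap almost as large as possible by giving the hard tasks random computation times. For any fixed $\eta>0$, an optimal scheduler completes at least $1-\eta$ soft jobs per period. A learner that stops within $\eta\Pi/15$ ticks exceeds $\eta$ jobs per period with probability at most $\eta$ (Thm. 2). If tasks may have release offsets, both results hold with $\Pi\ge 2^{N^c}$ (Thm. 3).

Finally, we show that the dependence on $\Pi$ is exact. For every synchronous system with known supports, $\Pi\cdot\mathrm{poly}(N,1/\beta,1/\gamma)$ ticks suffice to learn a $\beta$-optimal memoryless scheduler with probability $1-\gamma$ (Thm. 4). No sampling condition is needed.

All bounds count ticks of the task system, and computation is free. The bounds for schedulers concern learners that stop and output a memoryless scheduler, as in [3]. Some such restriction is necessary, since an output with memory could go on learning.

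**Related works.** We know of no earlier lower bound on the learning time in this model. Glaubius et al. [6] give upper bounds for learning in a different real-time scheduling model. For general average-reward Markov decision processes (MDPs), Tuynman, Degenne and Kaufmann [10] show that identifying a good policy from one trajectory can take exponential time even when the optimal bias has small span. Their example has a freely designed transition graph and a transition of very small probability. We have neither at our disposal.

Congruences were used to prove that feasibility of periodic tasks with offsets is hard (see [2]). Ekberg and Yi [4] encode congruences in the processor demand of tasks without offsets, and our clocks build on that idea. Those reductions ask whether one bad instant exists, whereas we must control both the first occurrence and the density of good instants. To do so we use the fractional form of the Chinese remainder theorem, known from residue arithmetic [11], and a theorem of Adleman, Pomerance and Rumely [1]. Our upper bound follows the explore-or-exploit scheme of Kearns and Singh [9] and its factored version [8].

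## 2 Preliminaries

We write $\{z\}$ for the fractional part of $z$, and $[\phi]$ for $1$ if $\phi$ holds and $0$ otherwise.

**Scheduling problem.** A task system $\Upsilon$ has $n$ tasks $\langle\mathcal C_i,D_i,\mathcal A_i\rangle$, each hard or soft. The distributions $\mathcal C_i$ and $\mathcal A_i$ of the computation and inter-arrival times have finite domains of positive integers. The relative deadline satisfies $\max\mathsf{Dom}(\mathcal C_i)\le D_i\le\min\mathsf{Dom}(\mathcal A_i)$. All draws are independent, and each domain equals the support. The *structure* of $\Upsilon$ is its description without the probabilities.

A soft job that is unfinished at its deadline is dropped, and incurs a cost in $[0,1]$ that depends on its task. As in [3], systems are *synchronous*: every task releases a job at time $0$. We allow other first release times (*offsets*) only where we say so.

**Size and hyperperiod.** Let $\mathcal A_{\max}$ be the largest inter-arrival time and $\pi_{\min}$ the smallest probability. The *size* and the *hyperperiod* of $\Upsilon$ are
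$$N=\max(n,\mathcal A_{\max},\lceil1/\pi_{\min}\rceil),\qquad \Pi=\operatorname{lcm}_i\ \gcd\mathsf{Dom}(\mathcal A_i).$$
For periodic tasks, $\Pi$ is the usual least common multiple of the periods.

**Schedulers.** At each tick a scheduler runs one pending job or idles. It observes releases and completions, but does not know computation times in advance. This defines an MDP. A *vertex* records, for each task, its *age* (the time since its last release) and the ticks received by its pending job, if there is one.

A scheduler is *memoryless* if its choice, which may be random, depends only on the vertex. It is *safe* if it meets all hard deadlines whatever values are drawn. The *safe region* consists of the vertices and actions used by safe schedulers, and depends only on the structure.

The *mean cost* of a scheduler is the limit superior of its expected average cost per tick. The optimum over safe schedulers is attained by a memoryless one [5]. A safe scheduler is *$\beta$-optimal* if its mean cost exceeds the optimum by at most $\beta$.

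**Learning setting.** A *safe learner* is given the structure, the costs and $N$. It runs the system from time $0$ inside the safe region. At some point it stops and outputs a safe memoryless scheduler, or an estimate where we ask for one.

Following [3], a system is *good for sampling* if, for each soft task, the safe region has a vertex where a job of that task is released and from which some safe scheduler is sure to complete it.

**Two known results.** EDF denotes the earliest-deadline-first rule.

**Fact 1 (Horn [7]).** *A finite set of preemptible jobs can be scheduled on one processor if and only if, for every release time $a$ and deadline $b>a$, the jobs whose windows lie in $[a,b]$ need at most $b-a$ ticks. In that case EDF meets all deadlines.*

In particular, EDF on the hard jobs is safe from every vertex of the safe region.

**Fact 2 (Adleman, Pomerance and Rumely [1]).** *There is $c_0>0$ such that, for infinitely many integers $m$, at least $m^{c_0/\log\log m}$ primes $q$ satisfy $q-1\mid m$.*

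## 3 Hiding Slack from the Scheduler

We divide time into rounds $x=0,1,2,\dots$ and build the hard tasks in three steps. A *signal* $S(x)$ distinguishes small $x$ from typical $x$. A *clock* turns the signal into processor demand. A *gate* leaves room for a long soft job only when the signal lies in a prescribed set.

Fix an integer $\kappa\ge14$ and a set $\mathcal Q$ of $k\ge3$ primes, each at least $\kappa k$. Let
$$Q=\kappa k,\qquad M=\prod_{q\in\mathcal Q}q,\qquad G=\{jQ+i: 0\le j<k,\ 3k\le i\le Q-k\}.$$

**The signal.** We use a sum of functions with small periods and small values.

**Lemma 1.** *There are functions $\varphi_q:\mathbb Z/q\mathbb Z\to\{0,\dots,Q\}$ such that $S(x)=\sum_{q\in\mathcal Q}\varphi_q(x)$ satisfies:*

1. *if $0\le x\le M/\kappa$, then $S(x)$ is at distance at least $3$ from $G$;*
2. *at least $(1-7/\kappa)M$ residues $x$ modulo $M$ are coprime to $M$ and have $S(x)\in G$.*

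*Proof.* Let $h_q$ be the inverse of $M/q$ modulo $q$, and put $\varphi_q(x)=\lceil Q\{h_qx/q\}\rceil$. We have $\sum_q h_qM/q\equiv1\pmod M$. So for $0\le x<M$ there is an integer $0\le j<k$ with $\sum_q\{h_qx/q\}=j+x/M$. Hence
$$Qx/M\le S(x)-jQ<Qx/M+k.$$
If $x\le M/\kappa$, then $S(x)-jQ\in[0,2k)$, and the distance to $G$ is at least $k$.

If $3M/\kappa\le x\le(1-2/\kappa)M$, then $S(x)\in G$. This range contains at least $(1-5/\kappa)M-1\ge(1-6/\kappa)M$ integers. At most $\sum_qM/q\le M/\kappa$ residues are not coprime to $M$. ∎

**Clocks.** A *frame* has $L$ ticks, where the even number $L$ is chosen later. A *round* has $R$ frames, that is, $\Lambda=RL$ ticks, and round $x$ starts at time $x\Lambda$. For an integer $1\le W<R$, define two checkpoints
$$w_1=(W-\tfrac12)L,\qquad w_2=WL.$$

Consider periodic hard tasks with deterministic computation times. Suppose that they release jobs at frame boundaries, and that their relative deadlines are multiples of half a frame and at most $W$ frames. Let $X_i(x)$ be the total work of their jobs with windows in $[x\Lambda,x\Lambda+w_i]$. We call these tasks a *clock* if their periods and $\Lambda$ have least common multiple $M\Lambda$, and
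$$X_1(x)=\alpha_1+2S(x)+\rho(x),\qquad X_2(x)=\alpha_2-2S(x)+\rho(x).\tag{1}$$
Here $\alpha_1,\alpha_2$ are integer constants, $\rho(x)\ge0$, and $\rho(x)=0$ whenever $x$ is coprime to $M$.

Let $\Omega$ be an integer upper bound on $kQ$, $|\alpha_1|$, $|\alpha_2|$, all $\rho(x)$, and the work that the clock releases in any round. Periods and deadlines are specified in frames, so $\Omega$ does not depend on $L$.

Synchronous clocks face an obstacle. The demand of a periodic task in an interval can only decrease as the wait for its first release in that interval grows, whereas $\varphi_q$ need not be monotone. We overcome this by pairing the periods $q$ and $q(q-1)$. If $q-1$ divides $R$, their waits at the start of a round move in opposite directions.

**Lemma 2.**

1. *Suppose that $q-1\mid m$ and $q\nmid m$ for all $q\in\mathcal Q$. Then there is a synchronous clock for which $R$, $\Omega$ and the number of tasks are $m^{O(1)}$, and $R\ge m$.*
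2. *For any $\mathcal Q$ there is a clock with offsets for which these three quantities are $(\max\mathcal Q)^{O(1)}$.*

*Proof.* We begin with item 2. Take $R=2$ and $W=1$. For each $q\in\mathcal Q$ and $0\le j<q$, create two tasks with period $q\Lambda$ and offset $j\Lambda$. The first has computation time $1+2\varphi_q(j)$ and deadline $L/2$. The second has computation time $1+4Q-4\varphi_q(j)$ and deadline $L$. Then (1) holds with $\rho=0$.

For item 1, take $R=m^3$ and $W=m^2+m$, and measure time in frames. Fix $q\in\mathcal Q$. We use the periods $qu$ with $u\in\{1,q-1\}$, both of which are at most $W$.

From the start of round $x$, the wait for a release of period $q$ is $y=(-xR)\bmod q$. Since $R/(q-1)\equiv-R\pmod q$, the wait for a release of period $q(q-1)$ is $(q-1)y'$, where
$$y'=\bigl(-xR/(q-1)\bigr)\bmod q=(-y)\bmod q.$$
As $q\nmid R$, we can write $\varphi_q(x)=\psi(y)$ for a function $\psi$ on $\{0,\dots,q-1\}$. Put $\psi(q)=0$.

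For $0\le j<q$, choose $d\in\{1,\dots,qu\}$ and an integer $\nu$ with $W-d=(j+\nu q)u$. Since $W\ge qu$, we have $\nu\ge0$. An *early $(u,j)$-task* has period $qu$ and deadline $d-\frac12$. A *late $(u,j)$-task* has period $qu$ and deadline $d$.

Suppose the wait is $zu$, with $0\le z<q$. Relative to the start of the round, the subsequent jobs of the late task have deadlines
$$W+\bigl(z-j+(i-\nu)q\bigr)u,\qquad i=0,1,\dots$$
So the late task contributes $\nu+[z<j]$ jobs to $X_1$ and $\nu+[z\le j]$ jobs to $X_2$. The early task contributes $\nu+[z\le j]$ jobs to both.

Let $K=4Q+2$. For each $j$, create:

- an early $(1,j)$-task with computation time $a_j=1+2\psi(j)+2\psi(j+1)$;
- a late $(1,j)$-task with computation time $b_j=1+4Q-4\psi(j)$;
- an early $(q-1,j)$-task with computation time $K$.

In what follows we ignore terms that do not depend on $x$. The tasks of period $q$ contribute $\sum_{j\ge y}a_j+\sum_{j>y}b_j$ to $X_1$. Since
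$$a_y+b_{y+1}=K+2\psi(y)-2\psi(y+1)\qquad(0\le y\le q-2),$$
this contribution is $2\psi(y)-Ky$. The tasks of period $q(q-1)$ contribute $K(q-y')=Ky+Kq[y=0]$. The linear terms cancel, and the total is $2\psi(y)+Kq[y=0]$.

The contribution to $X_2$ is larger by $b_y$, so it is $-2\psi(y)+Kq[y=0]$. Summing over $q$ gives (1) with $\rho(x)=K\sum_{q\in\mathcal Q,\ q\mid x}q$.

Since $q-1\mid R$ and $q\nmid R$, the least common multiple of $R$ and the periods is $MR$. The size bounds follow from $k\le Q\le q\le m+1$. ∎

**The gate.** Fix a clock, an integer $0\le s\le kQ$, and a possibly empty list $\mathcal P$ of positive integers with sum $P\le kQ$. The *accepted set* $G'$ consists of the numbers $s+p$, where $p$ is the sum of a sublist of $\mathcal P$. Put
$$C=8\Omega,\qquad D=C+P,\qquad L=40\Omega.$$
We add the following tasks, all with period $\Lambda$ and first release at time $0$.

- Two hard *blockers* with deadlines $w_1$ and $w_2$. Their computation times $Z_1$ and $Z_2$ are defined by
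$$Z_1=w_1-C-3P-\alpha_1-2s,\qquad Z_1+Z_2=w_2-C-3P-\alpha_2+2s.$$
- Two hard *keys* of *weight* $p$ for each entry $p$ of $\mathcal P$. The key of type 1 has deadline $w_1$ and computation time in $\{p,2p\}$. The key of type 2 has deadline $w_2$ and computation time in $\{p,4p\}$.
- Soft tasks with deadline $D$ and cost $1$, to be chosen in Sect. 4.

The numbers $P$, $s$ and $|\alpha_i|$ are at most $\Omega$. Hence $Z_1,Z_2\ge1$, and no hard computation time exceeds its deadline. A job with two possible computation times is called *short* or *long* according to the value drawn.

Round $x$ is *open* if $\rho(x)=0$ and $S(x)\in G'$. This depends only on $x\bmod M$. A round is *clean* if no job from an earlier round is pending at its start. We write $\xi=S(x)-s$, so that $|\xi|\le\Omega$.

**Lemma 3.** *Suppose that a safe scheduler gives $C-e$ ticks to soft jobs in round $x$. Then $e\ge0$, and $S(x)$ is at distance at most $2e$ from $G'$. If $e=0$, the round is open and clean.*

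*Proof.* Measure time from the start of the round. Let $Y$ be the pending work from earlier rounds. It belongs to clock jobs, and is due by $w_2-L\le w_1$.

Let $p_i$ be the total weight of those keys of type $i$ that have received at least their weight in ticks by time $D$. Put $f=p_1+p_2-P$. All soft ticks precede $D$, so $C-e+p_1+p_2\le D$, that is, $f\le e$.

The history up to time $D$ is consistent with all other keys being long. A safe scheduler meets its deadlines in that case too. Counting the ticks before $w_1$ and before $w_2$ gives
$$C-e+Y+X_1(x)+Z_1+(2P-p_1)+p_2\le w_1,$$
$$C-e+Y+X_2(x)+Z_1+Z_2+(2P-p_1)+(4P-3p_2)\le w_2.$$
With $b=Y+\rho(x)\ge0$, these simplify to
$$b+2(\xi-p_1)\le e-f,\qquad b-2(\xi-p_1)\le e+3f.$$
Adding them gives $0\le b\le e+f\le2e$. Thus $e\ge0$ and $|f|\le e$, and therefore $|\xi-p_1|\le2e$. Since $s+p_1\in G'$, the bound on the distance follows. If $e=0$, then $S(x)\in G'$ and $Y=\rho(x)=0$. ∎

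Cleanliness is essential below. Without it, a memoryless scheduler could record observations by postponing clock jobs, and so continue to learn.

For the converse, let EDF$^*$ be EDF on the hard jobs, with every deadline beyond the current round lowered to the end of that round.

**Lemma 4.** *In a clean round, each of the following policies meets all hard deadlines and leaves the next round clean.*

1. *Use the first $P+1$ ticks arbitrarily, and then follow EDF$^*$.*
2. *If the round is open, take a sublist $I$ of $\mathcal P$ with sum $\xi$. Run the keys of type 1 in $I$ and the keys of type 2 outside $I$, each for its weight. If they all complete, use the next $C$ ticks arbitrarily and then follow EDF$^*$. Otherwise continue as in item 1.*

*In particular, the hard tasks are schedulable.*

*Proof.* Let $t\le D$ be the time in the round at which EDF$^*$ starts. We apply Fact 1 to the remaining hard jobs of the round. Pending jobs are regarded as released at $t$, and unfinished keys as long.

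Every interval to be checked has length at least $L/2-D\ge\Omega$. This settles the intervals that contain only clock jobs. An interval $[t,b]$ with $b>w_2$ is at least $L/2$ longer than $[t,w_2]$, and contains at most $\Omega$ more work. Only $[t,w_1]$ and $[t,w_2]$ remain.

In item 1 we have $t=P+1$, and
$$t+X_1(x)+Z_1+2P=w_1-C+1+2\xi+\rho(x)\le w_1,$$
$$t+X_2(x)+Z_1+Z_2+6P=w_2-C+1+4P-2\xi+\rho(x)\le w_2.$$

In item 2 the selected keys take $P$ ticks. If they all complete, then $t=C+P$. The remaining keys of types 1 and 2 have total weights $P-\xi$ and $\xi$. As $\rho(x)=0$,
$$t+X_1(x)+Z_1+2(P-\xi)=w_1,$$
$$t+X_2(x)+Z_1+Z_2+2(P-\xi)+4\xi=w_2.$$
So Fact 1 applies in both cases. ∎

## 4 Lower Bounds for Safe Learning

**Choosing the primes.** Fix $\kappa$ and take a large $m$ from Fact 2. Among the primes $q$ with $q-1\mid m$, discard the at most $\log_2m$ that divide $m$. If $\omega$ primes remain, let $\mathcal Q$ consist of the $k=\lfloor\omega/(2\kappa)\rfloor$ largest. Each of them is at least $\omega/2\ge\kappa k$. For large $m$ we also have $k\ge m^{c_0/(2\log\log m)}$.

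We use the synchronous clock of Lemma 2. The systems below then have $m\le\Lambda\le N\le m^{O(1)}$. Hence, for an absolute constant $c>0$,
$$\Pi=M\Lambda\ge2^k\ge2^{N^{c/\log\log N}}.\tag{2}$$

**What a learner sees.** We always choose $G'\subseteq G$. By Lemmas 1 and 3, soft jobs then receive at most $C-2$ ticks in each round $x\le M/\kappa$. These rounds cover the first $\Pi/\kappa$ ticks.

The systems that we compare differ only in the computation times of soft jobs that need at least $C-1$ ticks. Consequently:

> (∗) Up to time $\Pi/\kappa$, the observations, the stopping decision and the output of a safe learner have the same joint law in all the systems compared.

The *throughput* of a memoryless scheduler is the long-run expected number of soft jobs that it completes per round. A loss of $\theta$ in throughput raises the mean cost by $\theta/\Lambda$.

**Deterministic hard tasks.** Our first bound uses a gate without keys.

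**Theorem 1.** *For infinitely many $N$, there are three synchronous task systems of size $N$ with a common structure and the following properties.*

1. *All tasks are periodic, all hard computation times are deterministic, and there are three soft tasks. All probabilities lie in $\{\frac14,\frac34,1\}$.*
2. *The systems are good for sampling, and their hyperperiod satisfies (2).*
3. *For every safe learner, on one of the systems, the probability of outputting an $N^{-2}$-optimal memoryless scheduler within $\Pi/14$ ticks is at most $\frac12$.*
4. *The same holds for outputting the optimal mean cost up to an error of $N^{-2}$.*

*Proof.* Take $\kappa=14$ and let $\mathcal P$ be empty, so that $D=C$ and $G'=\{s\}$. By Lemma 1 and the pigeonhole principle, we can choose $s\in G$ so that the fraction $\mu$ of open rounds satisfies
$$\mu\ge\frac1{2kQ}\ge\frac{20}{\Lambda}.$$

The soft task $\tau_0$ has computation time $1$. The soft tasks $\tau_1$ and $\tau_2$ have computation times in $\{C-1,C\}$. For $j\in\{0,1,2\}$ and $i\in\{1,2\}$, a job of $\tau_i$ is short in the system $\Upsilon_j$ with probability $\frac34$ if $i=j$, and $\frac14$ otherwise.

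By Lemma 4, a clean open round can be reached safely, and any one soft job can be completed in it. So the systems are good for sampling.

Let $j\in\{1,2\}$. Lemma 4 allows the following safe scheduler for $\Upsilon_j$. In an open round it completes $\tau_j$, and also $\tau_0$ if $\tau_j$ was short. In the other rounds it completes $\tau_0$. Hence the optimal throughput of $\Upsilon_j$ is at least $1+\frac34\mu$.

Now let $\sigma$ be any safe memoryless scheduler, with throughput $\theta_j$ in $\Upsilon_j$. To complete more than one soft job in a round, it must complete exactly $\tau_0$ and one short job. This takes $C$ ticks, so the round is open and clean by Lemma 3.

The vertex at the start of a clean round $x$ depends only on $x$. For $i\in\{1,2\}$, let $r_i(x)$ be the probability that $\sigma$, started at that vertex, gives $C-1$ ticks to $\tau_i$ in the round. Since $2(C-1)>D$, at most one job receives that many ticks, so $r_1(x)+r_2(x)\le1$. Until a job has received them, nothing that depends on $j$ is observed. So $r_i(x)$ is the same in all three systems.

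The expected number of completions in round $x$ of $\Upsilon_j$ is therefore at most
$$1+[x\text{ is open}]\sum_{i=1,2}r_i(x)\,\mathbb P_{\Upsilon_j}(\tau_i\text{ is short}).$$
Averaging over $x$ gives $\theta_1+\theta_2\le2+\mu$ and $\theta_0\le1+\frac14\mu$.

Thus, in $\Upsilon_1$ or in $\Upsilon_2$, the mean cost of $\sigma$ exceeds the optimum by at least $\mu/(4\Lambda)\ge5N^{-2}$. No output is $N^{-2}$-optimal for both systems, and (∗) gives item 3.

Likewise, the optimal mean costs of $\Upsilon_0$ and $\Upsilon_1$ differ by at least $\mu/(2\Lambda)\ge10N^{-2}$. No estimate is correct for both, and (∗) gives item 4. ∎

**Stochastic hard tasks.** With keys, the gate can accept all of $G$. Almost every round is then open in the long run, although none is open before time $\Pi/\kappa$.

**Theorem 2.** *Let $0<\eta<1$. For infinitely many $N$, there is a family of synchronous periodic task systems of size $N$, with a common structure and a hyperperiod satisfying (2), such that:*

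1. *every system of the family has optimal throughput at least $1-\eta$;*
2. *for every safe learner, on one of the systems, the probability of outputting a memoryless scheduler with throughput above $\eta$ within $\eta\Pi/15$ ticks is at most $\eta$.*

*Proof.* Take $\kappa=\lceil14/\eta\rceil\le15/\eta$ and $s=3k$. Let $\mathcal P$ consist of $k-1$ copies of $Q$ and $Q-4k$ copies of $1$. Then $G'=G$, and $\mathcal P$ has at most $Q$ entries. Each key is long with probability $1/(\kappa Q)$.

There are $\kappa^2$ soft tasks $\tau_i$, each with computation time in $\{C,C+1\}$, and $\kappa^2$ systems $\Upsilon_j$. In $\Upsilon_j$, a job of $\tau_i$ is short with probability $1-\kappa^{-2}$ if $i=j$, and $\kappa^{-2}$ otherwise.

In $\Upsilon_j$, follow item 2 of Lemma 4 in open rounds and give the $C$ free ticks to $\tau_j$. Follow item 1 in the other rounds. The selected keys are all short with probability at least $1-1/\kappa$. By Lemma 1, the throughput is at least
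$$(1-7/\kappa)(1-1/\kappa)(1-\kappa^{-2})\ge1-\eta.$$

Let $\sigma$ be safe and memoryless, with throughput $\theta_j$ in $\Upsilon_j$. By Lemma 3, it completes a soft job only if the round is clean, the job is short, and the job receives $C$ ticks. Let $r_i(x)$ be the probability that $\sigma$ gives $C$ ticks to $\tau_i$ from the clean vertex of round $x$. Since $2C>D$, the argument of Theorem 1 shows that $\sum_ir_i(x)\le1$ and that $r_i(x)$ does not depend on the system.

For each $i$ we have $\sum_j\mathbb P_{\Upsilon_j}(\tau_i\text{ is short})<2$. Hence $\sum_j\theta_j\le2$, and at most $2/\eta$ indices $j$ have $\theta_j>\eta$. By (∗), the learner's probability of success, averaged over $j$, is at most $2/(\eta\kappa^2)\le\eta$. ∎

Both proofs remain valid if the learner is told all distributions of the hard tasks. They also remain valid if it may restart the system any number of times, provided that no run exceeds $\Pi/\kappa$ ticks.

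**Release offsets.** Fact 2 served only to make the clock synchronous.

**Theorem 3.** *If tasks may have offsets, each smaller than the period, then Theorems 1 and 2 hold with (2) replaced by $\Pi\ge2^{N^c}$, for an absolute constant $c>0$.*

*Proof.* Let $\mathcal Q$ consist of the first $k$ primes that are at least $\kappa k$. For large $k$ they are at most $k^2$, by Chebyshev's estimate. The clock with offsets of Lemma 2 gives $N\le k^{O(1)}$, while $\Pi\ge2^k$. The rest of both proofs is unchanged. ∎

## 5 Learning in Time Linear in the Hyperperiod

We now show that the lower bounds are tight in $\Pi$. Let $\Upsilon$ be any synchronous system of size $N$ whose hard tasks are schedulable.

**Coins and phases.** For each distribution $p$ of $\Upsilon$ and each non-maximal $\ell$ in its domain, introduce a *coin* with bias $p(\ell)/\sum_{\ell'\ge\ell}p(\ell')$. It is tossed when a job receives its $\ell$-th tick, or when an age reaches $\ell$, and it decides whether the completion or release occurs. There are at most $2N^2$ coins. A tick tosses at most $N+1$ of them, and the vertex and the action determine which.

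A coin is *soft* if it concerns the computation time of a soft task. For a set $U$ of soft coins, let $\chi_U$ be $1$ on ticks that toss a coin of $U$, and $0$ on other ticks. We use two costs per tick: the cost of missed deadlines, and $1-\chi_U$. Both lie in $[0,N]$.

The age of task $i$ is congruent to the current time modulo $\gcd\mathsf{Dom}(\mathcal A_i)$. So a vertex determines the time modulo $\Pi$, which we call its *phase*. Let $B=21N^{10}$.

**Lemma 5.** *Let $\Upsilon'$ have the structure of $\Upsilon$, with all inter-arrival probabilities at least $1/(2N)$. For either cost, there are a number $g$ and a function $V$ on the safe region such that*
$$g+V(v)=\min_{a\text{ safe}}\mathbb E_{\Upsilon'}\bigl[\mathsf{cost}+V(v_{\rm next})\mid v,a\bigr].\tag{3}$$
*Moreover, $V$ varies by at most $B-N$ within a phase, and by at most $B+N\Pi$ overall.*

*Proof.* Let $V_\lambda$ be the optimal discounted cost with factor $\lambda<1$. Take $v$ and $v'$ in the same phase. We describe a scheduler for a *real* run from $v$ that imitates an optimal *virtual* run from $v'$.

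Each virtual task tosses private arrival coins until its age equals that of the real task, and shares the real coins afterwards. Let $t_1$ be the first time at which all ages agree.

We first bound $\mathbb E\,t_1$. The age of a task is a Markov chain with at most $N$ states. Its stationary probabilities are at least $1/(2N^2)$, and its nonzero transition probabilities are at least $1/(2N)$. In the product of two independent copies, every state is therefore recurrent with mean return time at most $4N^4$. A given successor of a state is reached from it in expected time at most $4N^4\cdot4N^2$.

The two ages can meet, because they are congruent modulo the gcd of the domain, and all large multiples of the gcd are sums of domain elements. A shortest path to a meeting has at most $N^2$ steps. Summing over the tasks gives $\mathbb E\,t_1\le16N^9$.

The real scheduler runs EDF on hard jobs until the first time $t_2\ge t_1$ at which none is pending. Possibly $t_2=\infty$. Hard jobs released after $t_1$, and soft jobs released after $t_2$, have the same computation times in both runs. All other virtual computation times are drawn privately. Whether a value is shared depends only on earlier events, so the virtual run has the correct law.

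At time $t_2$ the real scheduler knows all values shared so far, and can reconstruct the virtual run. Call a job *old* if it was released by $t_2$. From then on, the real scheduler copies the virtual action, except that it idles when an old job is chosen. This scheduler is safe, and it treats all other jobs exactly as the virtual run does.

For finite $t\in[t_1,t_2]$, let $Y_t$ be the hard work released in $(t_1,t]$. A safe vertex has at most $N$ pending hard work. The real run executes hard jobs throughout $[t_1,t)$, so $t-t_1\le N+Y_t$. In the same interval the virtual run executes at least $Y_t-N$ hard work. It thus gives at most $2N$ ticks to soft jobs between $t_1$ and $t_2$. Afterwards it gives at most $N$ ticks to old soft jobs.

For the cost $1-\chi_U$, the real run therefore pays more than the virtual run on at most $t_1+3N$ ticks. For the deadline cost, each additional real miss concerns either one of at most $N(t_1+1)$ jobs released by $t_1$, or one of at most $3N$ later old jobs completed in the virtual run. In both cases,
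$$V_\lambda(v)-V_\lambda(v')\le N(\mathbb E\,t_1+4)\le B-N.$$

Any phase is reached in fewer than $\Pi$ ticks, so $V_\lambda$ varies by at most $B+N\Pi$ overall. Fix a vertex $v_0$, and let $\lambda\to1$ along a sequence on which $V_\lambda-V_\lambda(v_0)$ and $(1-\lambda)V_\lambda(v_0)$ converge. The limits satisfy (3) and the stated bounds. ∎

Summing (3) along a run shows that $g$ is the optimal mean cost. It is attained by any *greedy* scheduler, that is, one that always picks a minimising action.

All successors of a vertex have the same phase, so $\mathsf{cost}+V(v_{\rm next})$ varies by at most $B$ over the outcomes of a tick. Suppose that the biases of $\Upsilon'$ and another system $\Upsilon''$ with the same structure differ by at most $\varepsilon$ outside $U$. Then, for every vertex and safe action,
$$\bigl|\mathbb E_{\Upsilon'}[\mathsf{cost}+V(v_{\rm next})]-\mathbb E_{\Upsilon''}[\mathsf{cost}+V(v_{\rm next})]\bigr|\le B(N+1)\varepsilon+B\chi_U.\tag{4}$$

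**The algorithm.** Given $\beta,\gamma\in(0,1)$, let
$$\delta=\frac{\beta}{12B^2},\qquad\varepsilon=\frac{\delta}{B(N+1)},\qquad J=\Bigl\lceil\varepsilon^{-2}\ln\frac{8N^2}{\gamma}\Bigr\rceil.$$
Each coin is estimated from its first $J$ tosses. Let $U$ be the set of soft coins tossed fewer than $J$ times so far. The model $\widehat\Upsilon$ gives bias $\frac12$ to the coins in $U$, and the estimated bias to all others. Let $f_U(\widehat\Upsilon)$ be the largest long-run average of $\chi_U$ that a safe scheduler achieves in $\widehat\Upsilon$.

1. Run EDF on hard jobs until every coin that is not soft has been tossed $J$ times.
2. While $f_U(\widehat\Upsilon)>2\delta$, perform a *stage*: follow a greedy scheduler of $\widehat\Upsilon$ for the cost $1-\chi_U$ until $U$ shrinks.
3. Output a greedy scheduler of $\widehat\Upsilon$ for the deadline cost, together with its value $g$.

If $\widehat\Upsilon$ ever violates the hypotheses of Lemma 5, the learner stops and outputs EDF on hard jobs.

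**Theorem 4.** *For every synchronous task system whose hard tasks are schedulable and whose domains equal the supports, this learner is safe. With probability at least $1-\gamma$, it stops within $\Pi\cdot\mathrm{poly}(N,1/\beta,1/\gamma)$ ticks, its memoryless scheduler is $\beta$-optimal, and $g$ is within $\beta/2$ of the optimal mean cost.*

*Proof.* The learner uses only safe actions. Call an estimate *accurate* if its error is at most $\varepsilon$. By Hoeffding's inequality, all estimates are accurate with probability at least $1-\gamma/2$. Each probability of the system is a product of at most $N$ biases or their complements, and $N\varepsilon\le1/(2N)$. So accurate estimates give a model to which Lemma 5 applies.

Step 1 takes $O(N^4J)$ ticks in expectation, since each job tosses each relevant coin of its task with probability at least $1/N$.

Consider a stage that starts with accurate estimates. By (3) and (4), each of its ticks satisfies
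$$f_U(\widehat\Upsilon)-\delta\le(1+B)\chi_U+V(v)-\mathbb E_\Upsilon[V(v_{\rm next})].\tag{5}$$
The left side exceeds $\delta$, and the stage has at most $N^2J$ ticks with $\chi_U=1$. Summing (5) over the stage shows that its expected length is at most
$$\bigl((1+B)N^2J+B+N\Pi\bigr)/\delta.$$
There are at most $N^2$ stages. By Markov's inequality, step 1 and the stages that start with accurate estimates together meet the stated time bound with probability at least $1-\gamma/2$.

Suppose now that step 3 is reached with accurate estimates. Inequality (5) also holds with the two systems exchanged, for a greedy scheduler of $\Upsilon$ run in $\widehat\Upsilon$. Averaging it gives
$$f_U(\Upsilon)\le\delta+(1+B)f_U(\widehat\Upsilon)\le5B\delta.$$

Finally, apply (3) and (4) to the deadline cost of $\widehat\Upsilon$. Along any safe scheduler for $\Upsilon$, the right side of (4) has long-run expected average at most $\delta+5B^2\delta\le\beta/2$. So every safe scheduler has mean cost at least $g-\beta/2$ in $\Upsilon$, and the output has mean cost at most $g+\beta/2$. ∎

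In particular, the learning time is polynomial whenever $\Pi$ is. This covers harmonic periods, and systems in which every inter-arrival domain has gcd $1$.

**Conclusions.** By Theorems 1 and 4, the worst-case time to safely learn a near-optimal memoryless scheduler is linear in the hyperperiod, up to factors polynomial in $N$, $1/\beta$ and $1/\gamma$. The factor $\Pi$ cannot be replaced by $\Pi^a$ for any $a<1$, even for systems that are good for sampling.

In terms of $N$ alone, a gap remains. We obtain $2^{N^c}$ with offsets, but only $2^{N^{c/\log\log N}}$ for synchronous systems, because our clock uses one divisor of the round length for each prime. We leave open whether synchronous systems can also force $2^{N^c}$ ticks.

## References

1. Adleman, L.M., Pomerance, C., Rumely, R.S.: On distinguishing prime numbers from composite numbers. Ann. of Math. 117 (1983)
2. Baruah, S.K., Rosier, L.E., Howell, R.R.: Algorithms and complexity concerning the preemptive scheduling of periodic, real-time tasks on one processor. Real-Time Systems 2 (1990)
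3. Busatto-Gaston, D., Chakraborty, D., Guha, S., Pérez, G.A., Raskin, J.-F.: Safe learning for near-optimal scheduling. QEST (2021). arXiv:2005.09253
4. Ekberg, P., Yi, W.: Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. ECRTS (2015)
5. Geeraerts, G., Guha, S., Raskin, J.-F.: Safe and optimal scheduling for hard and soft tasks. FSTTCS (2018)
6. Glaubius, R., Tidwell, T., Gill, C., Smart, W.D.: Real-time scheduling via reinforcement learning. UAI (2010). arXiv:1203.3481
7. Horn, W.A.: Some simple scheduling algorithms. Naval Res. Logist. Quart. 21 (1974)
8. Kearns, M., Koller, D.: Efficient reinforcement learning in factored MDPs. IJCAI (1999)
9. Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time. Machine Learning 49 (2002)
10. Tuynman, A., Degenne, R., Kaufmann, E.: Finding good policies in average-reward Markov decision processes without prior knowledge (2024). arXiv:2405.17108
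11. Vu, T.V.: Efficient implementations of the Chinese remainder theorem for sign detection and residue decoding. IEEE Trans. Computers 34 (1985)
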